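# Balanced Link Traversal over an Infinite Web of Linked Data: Termination and the Price of Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SPARQL query that is evaluated by following links may run forever, because servers can generate documents without end. Hartig (2012) asked for a well-defined semantics that avoids this problem and still lets queries discover unknown sources. We give one for his model, in which the Web is static and each document is finite.

Our *balanced semantics* adds one parameter to a query, a budget $B$. The result does not depend on a traversal order, and on every Web it can be computed with at most $B$ lookups beyond the seeds. Suppose that only $k$ links leave some set consisting of the seeds and $n$ further URIs, and that this set contains $\lambda$ link-disjoint paths from the seeds to a document. We prove that every budget $B\ge n(1+1/\lambda)^k$ brings that document into scope, whatever the rest of the Web contains. For large $n$ we prove worst-case lower bounds for all algorithms: the bound $2^kn$ for $\lambda=1$ is asymptotically exact, and among bounds in terms of $n$ and $k/\lambda$, the bound $ne^{k/\lambda}$ is optimal up to a factor $e$. If all $n$ URIs have $\lambda$ such paths and $k<\lambda$, a second semantics, which is given only $\lambda$, evaluates every core SPARQL expression over exactly this set with at most $\lceil en\rceil$ lookups.

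## 1 Introduction

A link traversal engine answers a SPARQL query by retrieving a few seed documents and following the URIs it finds there. It can therefore use sources that nobody listed in advance. For the same reason it can be led to a server that produces new documents forever, such as a calendar, a map service, or a deliberate trap.

Hartig [8] formalized this setting. His *reachability-based semantics* defines the result of a query precisely, but offers no guarantee of termination outside special cases. Aborting an execution restores termination, at the price of a result that depends on the order of the lookups. His conclusions raise two problems. The first is to find a well-defined semantics that terminates without giving up the discovery of new sources. The second is to recognize when a traversal is following an infinite path.

Termination alone is easy to obtain, for instance by bounding the depth. The difficulty is to guarantee that the lookups are spent on the data that matters.

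**Example 1.** Let the seed link to $v_1$, and let $v_1,\dots,v_m$ form a path, as the pages of a long list do. Every $v_i$ also links to a vocabulary document $w$ that has no links. Finally, the seed has one link to the root of an infinite binary tree of generated documents. Depth-first search may never leave the tree. A depth bound that admits $v_m$ admits at least $2^m-1$ generated documents. So does a threshold on the probability that a random walk from the seed visits a document. Thus one link raises the cost of reading $m+1$ documents to $2^m$.

**Contributions** We regard a semantics as good if it retrieves every small part of the Web around the seeds that has few links to the outside. This requirement involves no notion of trust and no assumption about the outside. In particular, generated documents may imitate the others and may link back to them. We meet the requirement by spreading the budget over the links as a flow, each URI keeping at most one unit. Our results are as follows.

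- The URIs that receive a full unit are uniquely determined, and they can be found without looking up any other URI (Theorem 1).
- For a part with $n$ URIs and $k$ outgoing links, budget $n(1+1/\lambda)^k$ covers every URI to which the part contains $\lambda$ link-disjoint paths from the seeds. One traversal achieves this for all parts and all $\lambda$ simultaneously (Theorem 2). In Example 1, budget $2(m+1)$ suffices.
- The exponential dependence on $k/\lambda$ is unavoidable in the worst case, even with randomization and with knowledge of $n$, $k$ and $\lambda$. For $\lambda=1$ and growing $n$, even the constant factor is optimal among deterministic algorithms (Theorem 3).
- For a second semantics, which admits only URIs supported by $\lambda$ disjoint paths, the same traversal halts exactly on the Webs that have fewer than $\lambda$ link-disjoint infinite paths from the seeds (Theorem 4). For the query that returns all triples, it halts whenever any correct algorithm does, with at most $\lambda$ times as many lookups, plus one (Theorem 5).

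**Related Work** The machine model of [8] descends from that of Abiteboul and Vianu [1]. Later work restricts traversal by navigation expressions [10], by knowledge of the linking structure [20], or by published shapes [19]. Hartig and Özsu compare heuristic lookup orders [9], and Taelman and Verborgh survey attacks on link traversal [18]. We know of no earlier semantics with both a bound on lookups and a completeness guarantee of the kind above.

The mathematically closest results concern fault tolerance in directed graphs. Baswana, Choudhary and Roditty show that $2^k$ incoming edges per vertex preserve reachability from a source under $k$ failures [4]. Hoppenworth, Saranurak and Wang [11] improve the anti-isolation lemma of Pilipczuk and Wahlström [17] to the bound $2^k$. These results concern finite graphs that are given in advance. Theorem 2 applies to an unknown infinite graph and needs no value of $k$. It also implies a strengthening of that lemma, with $2^k$ replaced by $(1+1/\lambda)^k$. Local cut algorithms [5,15] find *some* small cut near a vertex with a cost polynomial in $k$, whereas Theorem 2 covers the inside of *every* such cut. The lookup bound in Theorem 4(2) is of the kind known from that work.

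Spreading mass over vertices of bounded capacity is the idea behind the divisible sandpile [13] and flow diffusion [6], both studied on undirected graphs. We construct our flows by the tight-set decomposition used for lexicographically optimal flows [7,14]. Measuring an adversary by the links that lead to it, and limiting it by flows, comes from trust metrics and Sybil defense [2,12]. Guarantees in Sybil defense typically assume a rapidly mixing honest part, which we do not.

**Structure of the paper** Section 2 recalls the model and Section 3 describes traversals as graphs. Sections 4 and 5 treat the two semantics, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We use the core fragment of SPARQL [16], built from triple patterns by AND, UNION, OPT and FILTER. The evaluation of an expression $P$ over a set $T$ of RDF triples is $[\![P]\!]_T$. It is computable for finite $T$. The expression is *monotonic* if $T\subseteq T'$ implies $[\![P]\!]_T\subseteq[\![P]\!]_{T'}$.

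The following notions are from [8]. A *Web of Linked Data* $W=(D,\mathit{data},\mathit{adoc})$ has a countable set $D$ of documents, a finite set $\mathit{data}(d)$ of triples for each document, and a partial surjection $\mathit{adoc}$ from URIs to $D$. Distinct documents share no blank nodes. An *LD machine* is a Turing machine whose only access to $W$ is the *lookup* of a URI $u$, which returns $\mathit{data}(\mathit{adoc}(u))$ or fails. A query is *finitely computable* if some LD machine halts with its result on every Web.

A *reachability criterion* is a computable predicate $c(t,u,P)$ that says whether the URI $u$ in the triple $t$ is to be followed. The criterion $c_{\mathsf{All}}$ is always true. For a finite nonempty set $S$ of seed URIs, the reachability-based query $\mathcal Q^{P,S}_c$ evaluates $P$ over all documents that can be reached from $S$ in this way.

We do not count the lookups of the seeds. Our upper bounds hold for all $P$, $S$ and $c$. Our lower bounds use $c_{\mathsf{All}}$ and $P_0=(?x,?y,?z)$.

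## 3 Modeling a Traversal

### 3.1 Link Graphs

Fix $W$, $P$, $S$ and $c$. A URI $u$ *refers to* a URI $v$ if the document of $u$ exists and has a triple $t$ that contains $v$ and satisfies $c(t,v,P)$.

**Definition 1.** Take the graph of references on the URIs that are reachable from $S$. Delete loops and references to seeds, and merge $S$ into one node $s$, keeping parallel edges. The result is the **link graph** $G$. Its node set is $V$ and its edges are **links**.

Every node is reachable from $s$ and has finitely many outgoing links. Our arguments about flows use only these two properties of $G$.

For $U\subseteq V$, let $\mathrm{out}(U)$ and $\mathrm{in}(U)$ be the sets of links that leave and enter $U$. The *size* of $U$ is $\|U\|=|U\setminus\{s\}|$. If $s\in U$, then $\mathrm{Data}(U)$ is the set of triples in the documents of the seeds and of the URIs in $U$. Thus $\mathcal Q^{P,S}_c(W)=[\![P]\!]_{\mathrm{Data}(V)}$.

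A criterion *ensures finiteness* if only finitely many documents are reachable, for all $W$, $P$ and $S$. Such criteria yield finitely computable queries [8]. They do not solve our problem, because they essentially fix the sources in advance.

**Proposition 1.** *If $c$ ensures finiteness, then for every $P$ there is a finite set $A$ of URIs such that $V\setminus\{s\}\subseteq A$ for all seeds and all Webs without blank nodes.*

### 3.2 Regions

**Definition 2.** A **region** is a finite set $X\subseteq V$ that contains $s$ and in which every node is reachable from $s$ inside $X$. The links in $\mathrm{out}(X)$ are its **exits**. A node $v\ne s$ is **$\lambda$-linked in $X$** if $X$ contains $\lambda$ pairwise link-disjoint paths from $s$ to $v$. The region is **$\lambda$-linked** if all its nodes other than $s$ are.

Throughout, $\lambda$ is a positive integer. Every region is 1-linked. In Example 1, the set $\{s,v_1,\dots,v_m,w\}$ is a region of size $m+1$ with one exit. An exit may lead to a data generating server, or merely to a large part of the Web that is of no interest.

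## 4 Balanced Semantics

### 4.1 Definition

We inject $B$ units of flow at $s$, where $B$ is a nonnegative integer. Each node has a *level*, which is the amount that it offers to each of its links. A link to a lower level takes the whole offer, and a link to a higher level takes nothing. A node other than $s$ may offer something only after keeping one unit, which pays for its own lookup.

A *capacity function* $b$ has $b(s)=0$ and $b(v)\in\{1,\infty\}$ for $v\neq s$. Unless we say otherwise, we use *unit capacities*, that is, $b(v)=1$ for all $v\ne s$.

**Definition 3.** Let $f$ assign nonnegative reals to the links. Let $h$ assign nonnegative reals to the nodes, finitely many of them positive. Define the **absorption** at $v$ by
$$a(v)=B\cdot[v=s]+f(\mathrm{in}(\{v\}))-f(\mathrm{out}(\{v\})).$$
The pair $(f,h)$ is a **balanced flow of value $B$** for $b$ if the following conditions hold.

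- **(B1)** Every link $x$ from $u$ to $v$ has $f(x)\le h(u)$. Moreover, $f(x)=h(u)$ if $h(u)>h(v)$, and $f(x)=0$ if $h(u)<h(v)$.
- **(B2)** Every node has $0\le a(v)\le b(v)$. Moreover, $a(v)=b(v)$ if $h(v)>0$.

Here functions are extended to sets by summation, and $[\cdot]$ is 1 or 0 according to whether the condition holds. By (B1), only finitely many links carry flow.

**Definition 4.** If $\|V\|\le B$, the **scope** $\mathrm{Sc}_B$ is $V$. Otherwise it consists of $s$ and the nodes with $a(v)=1$ in a balanced flow of value $B$. The **balanced query** with budget $B$ is
$$\mathcal Q^{P,S}_{c,B}(W)=[\![P]\!]_{\mathrm{Data}(\mathrm{Sc}_B)}.$$

So the result is the reachability-based result whenever the budget covers all reachable URIs.

**Example 2.** In Example 1, let $n=m+1$ and $B=2n$. Give level $n$ to $s$, to $w$ and to all $v_i$. Both links of $s$ carry $n$ units. Each $v_i$ keeps one unit and passes the rest along the path, and the last unit goes from $v_m$ to $w$. A tree node that receives $y$ units has level $\max\{0,(y-1)/2\}$. This flow is balanced, and the whole list is in scope.

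### 4.2 Computability

Balanced flows need not be unique, but their absorption is. This follows from a comparison principle.

**Lemma 1.** *Let $(f,h)$ be balanced of value $B$ for $b$, and let $(f',h')$ be balanced of value $B'$ for $b'$. If $B\le B'$ and $b\ge b'$, then $a'(v)\ge\min\{a(v),b'(v)\}$ for every node $v$.*

The lemma also shows how to treat the unknown part of the Web. For a set $Y\ni s$ of retrieved nodes, let $b_Y$ be $1$ on $Y\setminus\{s\}$ and $\infty$ outside $Y$. Nodes of infinite capacity have level 0, so their links are irrelevant. If such a node absorbs a full unit, then it also does so under unit capacities, and its lookup is justified.

**Algorithm 1.**

1. Look up the seeds and set $Y:=\{s\}$.
2. If no link leaves $Y$, go to step 5.
3. Compute a balanced flow of value $B$ for $b_Y$. Let $Y':=\{v\notin Y: a(v)\ge1\}$.
4. If $Y'\neq\varnothing$, look up its members, add them to $Y$, and go to step 2.
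5. Output $[\![P]\!]_{\mathrm{Data}(Y)}$.

**Theorem 1.** *For all $W$, $P$, $S$, $c$ and $B$:*

1. *If $\|V\|>B$, a balanced flow of value $B$ exists, and all such flows have the same absorption. Hence $\mathrm{Sc}_B$ is well defined and depends only on $B$ and the rooted graph $G$.*
2. *$\|\mathrm{Sc}_B\|\le B$ and $\mathrm{Sc}_B\subseteq\mathrm{Sc}_{B+1}$.*
3. *Algorithm 1 halts with $Y=\mathrm{Sc}_B$. Hence $\mathcal Q^{P,S}_{c,B}$ is finitely computable with at most $B$ lookups. Apart from the lookups and the evaluation of $c$ and $P$, the time is polynomial in $B$ and the size of the retrieved documents.*

An engine need not choose the budget beforehand. It can run Algorithm 1 for $B=0,1,2,\dots$ and keep what it has retrieved. After stage $B$ it has looked up exactly the URIs in $\mathrm{Sc}_B$. We call this process the *balanced traversal*.

### 4.3 Completeness

The following is our main result.

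**Theorem 2.** *Let $X$ be a region of size $n$ with $k$ exits, of which $k_u$ start at the node $u$. Let $v$ be $\lambda$-linked in $X$. Then $v\in\mathrm{Sc}_B$ whenever*
$$B\ \ge\ n\prod_{u\in X}\Bigl(1+\frac{k_u}{\lambda}\Bigr).$$
*In particular, $B\ge n(1+1/\lambda)^k$ suffices, and so does $B\ge ne^{k/\lambda}$.*

The bound is linear in $n$, and it depends neither on the depth of $v$ nor on anything outside $X$. Taking a path for $X$ shows that every reachable URI eventually enters the scope. The product form shows that exits are cheap if they are concentrated in few documents: one document with $k$ exits costs a factor of at most $k+1$.

The proof rests on one observation. As long as $v$ is out of scope, an exit can carry $y$ units only if at least $\lambda y$ units move to lower levels inside $X$. Those units are absorbed in $X$ or leave through exits at lower levels. The next lemma states what this gives in general.

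**Lemma 2.** *Let $X$ be a region of size $n$ with $X\not\subseteq\mathrm{Sc}_B$. Then there are sets $\varnothing=U_0\subset U_1\subset\dots\subset U_r\subseteq X\cap\mathrm{Sc}_B$, with $s\in U_j$ for $j\geq1$, such that*
$$B<n\prod_{j=1}^r\Bigl(1+\frac{k_j}{\lambda_j}\Bigr).$$
*Here $k_j$ is the number of exits that start in $U_j\setminus U_{j-1}$, and $\lambda_j\ge1$ is the number of links from $U_j$ to $X\setminus U_j$.*

For query results, Theorem 2 has the following immediate consequence.

**Corollary 1.** *Let $X$ be a region of size $n$ with $k$ exits, and let $X^\lambda$ consist of $s$ and the nodes that are $\lambda$-linked in $X$. If $P$ is monotonic and $B\ge n(1+1/\lambda)^k$, then*
$$[\![P]\!]_{\mathrm{Data}(X^\lambda)}\ \subseteq\ \mathcal Q^{P,S}_{c,B}(W)\ \subseteq\ \mathcal Q^{P,S}_c(W).$$

For well-designed expressions with OPT, every solution over a set of triples extends to a solution over any larger set [3]. Under the same budget, every solution over $\mathrm{Data}(X^\lambda)$ therefore extends to a solution of the balanced query.

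If internal links keep pace with exits, the dependence on $k$ becomes polynomial.

**Corollary 2.** *Let $X$ be a region of size $n$ with $k$ exits, and let $\gamma,\delta\ge1$. Suppose that for every $U$ with $s\in U\subseteq X$ and $|X\setminus U|\ge\delta$, the number of exits that start in $U$ is at most $\gamma$ times the number of links from $U$ to $X\setminus U$. If $B\ge n(k+1)^\gamma$, then fewer than $\delta$ nodes of $X$ are out of scope.*

Theorem 2 also yields a statement about finite graphs. Its case $\lambda=1$ is the anti-isolation lemma of [11].

**Corollary 3.** *Let $s,t_1,\dots,t_r$ be distinct vertices of a finite directed graph, and let $F_1,\dots,F_r$ be sets of at most $k$ edges each. Suppose that after deleting $F_i$ there are $\lambda$ edge-disjoint paths from $s$ to $t_i$, and no path from $s$ to any other $t_j$. Then $r\le(1+1/\lambda)^k$.*

### 4.4 Optimality

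We now bound the cost of the guarantee in Corollary 1 for arbitrary machines, whether or not they implement a semantics. Let $H_j=1+\frac12+\dots+\frac1j$.

**Theorem 3.** *Let $N\ge2$ and $\nu,r\ge1$ be integers, and put $\lambda=\nu\,(N-1)!$ and $k=r\lambda H_{N-1}$. There is a constant $g=g(N,\nu,r)$ such that the following holds for all $n>g$.*

*Let $M$ be a possibly randomized LD machine for $P_0$, $c_{\mathsf{All}}$ and a single seed that never reports a non-solution. Suppose that on every Web, each solution given by the document of a URI that is $\lambda$-linked in a region of size $n$ with $k$ exits is reported with probability at least $p$. Then on some finite Web, $M$ makes at least $p\,N^r(n-g)$ lookups in expectation.*

For $p=1$, Theorems 2 and 3 compare as follows. In each row, $g$ is independent of $n$, and budgets are rounded up.

| Guarantee required for | Sufficient | Necessary |
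|---|---|---|
| $\lambda=1$ and a given $k\geq 1$ | $2^k\,n$ | $2^k\,(n-g)$ |
| a given $\lambda$ and a positive multiple $k$ of $\lambda$ | $e^{k/\lambda}\,n$ | $2^{k/\lambda}\,(n-g)$ |
| all $k,\lambda$ with $k/\lambda\le\rho$, for a given $\rho\ge1$ | $e^{\rho}\,n$ | $e^{\rho-1}\,(n-g)$ |

The first two rows use $N=2$. For the third, take $r=1$ and the largest $N$ with $H_{N-1}\le\rho$. Then $\rho<H_N\le1+\ln N$, so $N>e^{\rho-1}$.

### 4.5 Counting URIs or Servers instead of Links

Many exits may point to the same URI. A variant of the semantics pays for such a URI only once. Replace every node $v\ne s$ by two nodes and a link $v^-\to v^+$, where $v^-$ takes over the incoming links and $v^+$ the outgoing ones. Put $v$ in scope if $v^+$ is in the scope of the new graph.

**Proposition 2.** *This variant is well defined and needs at most $B$ lookups. If the exits of a region of size $n$ point to $q$ distinct URIs, then every budget $B\ge(2n+q)2^q$ puts the whole region in scope.*

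One might hope to pay only once for each data generating *server*. Then a cost linear in $n$ is no longer possible. Every URI names a host. For a set $F$ of hosts, let $X_F$ be the set of nodes that are reachable from $s$ without entering a URI hosted in $F$.

**Proposition 3.** *Fix $q\ge1$. The worst-case number of lookups needed to retrieve every $X_F$ with $|F|\le q$ and $\|X_F\|\le n$ is $\Theta(n^{q+1})$.*

## 5 Connectivity-Based Semantics

A balanced scope may include generated documents, and for a non-monotonic expression these can remove solutions. We now give a semantics without a budget that excludes them, provided the wanted region is well connected.

### 5.1 Definition

**Definition 5.** Let $C_\lambda$ be the union of all $\lambda$-linked regions. The **$\lambda$-connected query** for $P$, $S$ and $c$ maps $W$ to $[\![P]\!]_{\mathrm{Data}(C_\lambda)}$.

Since $C_1=V$, the case $\lambda=1$ is the reachability-based semantics.

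### 5.2 Termination

**Theorem 4.** *For all $P$, $S$, $c$ and $\lambda$ there is an LD machine $M_\lambda$ with the following properties on every Web.*

1. *$M_\lambda$ halts if and only if some region has fewer than $\lambda$ exits. Equivalently, it halts if and only if there are no $\lambda$ link-disjoint infinite paths from $s$. When it halts, it outputs the result of the $\lambda$-connected query.*
2. *If a region $X$ of size $n$ has $k<\lambda$ exits, then $M_\lambda$ makes at most $\lambda n/(\lambda-k)+1$ lookups.*
3. *If this region is also $\lambda$-linked, then $C_\lambda=X$, and $M_\lambda$ makes at most $\lceil en\rceil$ lookups.*

In case 3, every expression is evaluated over exactly the data of $X$, with constant overhead. The machine does not know $n$, and the reachable Web may be infinite. Hartig shows that the finiteness of the reachable part is undecidable [8]. The machine $M_\lambda$ avoids that question: it stops once it has confined everything unexplored behind fewer than $\lambda$ links.

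For $P_0$, no other machine does much better on any Web.

**Theorem 5.** *Consider the $\lambda$-connected query for $P_0$ and $c_{\mathsf{All}}$. Let $M$ be a deterministic LD machine whose output is correct whenever it halts. If $M$ halts on $W$ after $T$ lookups, then $M_\lambda$ halts on $W$ after at most $\lambda T+1$ lookups.*

## 6 Conclusions

On an infinite Web of Linked Data, a query semantics can combine termination, independence of the traversal order, and the discovery of unknown sources. The worst-case price of completeness for a region is its size times a factor exponential in the ratio of exits to connectivity. The balanced traversal stays within such a bound without being told anything about the region.

Some limits remain. Balanced queries are not monotonic in the Web, since new documents compete for the budget. For a fixed $\lambda\ge2$ we have not determined the optimal growth per exit, which lies between $2^{1/\lambda}$ and $1+1/\lambda$. Finally, Algorithm 1 recomputes a flow in every round, and we leave open whether the scope can be maintained in nearly linear time.

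## Appendix

Appendix A collects basic facts about flows and Webs. Appendix B proves the results in the order in which they were stated. The only external tools are the max-flow min-cut theorem with its polynomial-time algorithms, Menger's theorem, and König's lemma.

## A Basic Facts

**Conservation.** Summing the definition of $a$ over a finite set $U$ gives
$$B\cdot[s\in U]+f(\mathrm{in}(U))=a(U)+f(\mathrm{out}(U)).\tag{1}$$
Since only finitely many links carry flow, we also have $a(V)=B$.

**Fact 1.** *In a balanced flow of value $B>0$ for unit capacities, $h(s)$ is positive and is the highest level.*

*Proof.* If $h(s)=0$, then nothing leaves $s$ and $a(s)\ge B>0$, contradicting $b(s)=0$. The set $Z=\{v:h(v)>h(s)\}$ is finite, omits $s$, and receives no flow by (B1). So $a(Z)=0$ by (1). By (B2), each of its nodes absorbs 1. Hence $Z$ is empty. ∎

**Realizing graphs as Webs.** Under $c_{\mathsf{All}}$ we can make $u$ refer to $v$, without creating any other reference, by putting the triple $(v,v,v)$ into the document of $u$. Hence every finite rooted graph in which all nodes are reachable, and which has no loops, parallel edges or edges into the root, is the link graph of a Web with one seed.

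**Existence in finite graphs.** We need balanced flows with several sources. In the next lemma, the term $B\cdot[v=s]$ in the definition of $a$ is replaced by a supply $\sigma(v)$.

**Lemma 3.** *Let $J$ be a finite directed graph with rational supplies $\sigma\ge0$ and capacities $b(v)\in\{0,1,\infty\}$. Suppose that $\sigma(U)\le b(U)$ for every node set $U$ that no link leaves. Then a pair $(f,h)$ satisfying (B1) and (B2) exists and can be computed in polynomial time.*

*Proof.* Call $f$ an *$\ell$-routing* if $0\le f\le\ell$ and $0\le a\le b$. Join a new source to each $v$ with capacity $\sigma(v)$, and join each $v$ to a new sink with capacity $b(v)$. By the max-flow min-cut theorem, an $\ell$-routing exists if and only if
$$\sigma(U)\le b(U)+\ell\,|\mathrm{out}(U)|\quad\text{for all }U.\tag{2}$$
The hypothesis says exactly that (2) holds for some $\ell$. Let $\ell\ge0$ be least with this property. We construct $(f,h)$ with $h\le\ell$, by induction on the number of nodes.

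If $\ell=0$, take $f=0$ and $h=0$. Otherwise (2) is an equality for some $U$ with $\mathrm{out}(U)\ne\varnothing$. Take an $\ell$-routing $f$. Since $\sigma(U)=a(U)+f(\mathrm{out}(U))-f(\mathrm{in}(U))$, the equality forces
$$a=b\text{ on }U,\qquad f=\ell\text{ on }\mathrm{out}(U),\qquad f=0\text{ on }\mathrm{in}(U).$$

Delete $U$, and raise the supply of each remaining node by $\ell$ for every link that it received from $U$. The restriction of $f$ is an $\ell$-routing of this smaller instance. By induction, the instance has a solution $(f',h')$ with $h'\le\ell$. Use this solution outside $U$, keep $f$ on the links with an end in $U$, and put $h=\ell$ on $U$.

Condition (B2) holds at every node. Links inside $U$ join equal levels and carry at most $\ell$. Links that leave $U$ carry $\ell$ and do not go to a higher level. Links that enter $U$ carry nothing and do not go to a lower level. Hence (B1) holds.

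For the running time, let $J$ have $m$ links and let $Q$ be a common denominator of the supplies. The number $\ell$ is one of the ratios $(\sigma(U)-b(U))/|\mathrm{out}(U)|$, and distinct ratios differ by at least $1/(Qm^2)$. Binary search with minimum cut computations therefore finds $\ell$ and $U$, and a maximum flow computation finds $f$. Each step of the induction multiplies $Q$ by at most $m$, so all numbers have polynomial length. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $A$ be the set of URIs $u$ such that $c(t,u,P)$ holds for some triple $t$ that contains $u$ and no blank node. It suffices to show that $A$ is finite. Otherwise choose distinct $u_1,u_2,\ldots\in A$ with witnessing triples $t_1,t_2,\dots$. Give each $u_i$ its own document, with data $\{t_{i+1}\}$. All these documents are reachable from the seed $u_1$, so $c$ does not ensure finiteness. ∎

### B.2 Proof of Lemma 1

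Let $Z=\{v:h(v)>h'(v)\}$, which is a finite set. We compare the two flows on a link $x$ from $u$ to $v$ that crosses the boundary of $Z$.

- Let $u\in Z$ and $v\notin Z$. If $h(u)>h(v)$, then $f(x)=h(u)>h'(u)\ge f'(x)$. Otherwise $h'(u)<h(u)\le h(v)\le h'(v)$, so $f'(x)=0\le f(x)$.
- Let $u\notin Z$ and $v\in Z$. If $h(u)<h(v)$, then $f(x)=0\le f'(x)$. Otherwise $h'(u)\ge h(u)\ge h(v)>h'(v)$, so $f'(x)=h'(u)\ge h(u)\ge f(x)$.

Every $v\in Z$ has $h(v)>0$, and hence $a(v)=b(v)\ge b'(v)\ge a'(v)$. By (1),
$$\begin{aligned}B\cdot[s\in Z]&=a(Z)+f(\mathrm{out}(Z))-f(\mathrm{in}(Z))\\&\ge a'(Z)+f'(\mathrm{out}(Z))-f'(\mathrm{in}(Z))=B'\cdot[s\in Z].\end{aligned}$$
Since $B\le B'$, all the compared terms are equal. In particular, $a=a'$ on $Z$. Also, no link from $u\in Z$ to $v\notin Z$ has $h(u)>h(v)$, because that case gave a strict inequality.

It remains to consider $v\notin Z$. If $h'(v)>0$, then $a'(v)=b'(v)$ and we are done. Otherwise $h(v)=h'(v)=0$, so nothing leaves $v$ in either flow. A link from $u$ to $v$ carries $h(u)$ in the first flow and $h'(u)$ in the second. Here $u\notin Z$, since $u\in Z$ would give $h(u)>0=h(v)$. Thus $h(u)\le h'(u)$. Together with $B\le B'$, this gives $a(v)\le a'(v)$. ∎

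### B.3 Proof of Theorem 1

*Step 3 can be carried out.* Suppose that some link leaves $Y$. Let $J$ consist of the links that start in $Y$, with their endpoints. This graph is finite and known to the algorithm. Give it the capacities $b_Y$ and supply $B$ at $s$.

Let $U$ be a set that no link of $J$ leaves. If $s\notin U$, its supply is 0. If $s\in U$, follow a path of $G$ from $s$ until it first leaves $Y$. Its last node lies in $U$ and has infinite capacity. So Lemma 3 applies. By (B2), all nodes outside $Y$ get level 0. Extending $f$ and $h$ by zero therefore gives a balanced flow for $b_Y$ on all of $G$.

*Invariant.* In every execution of step 3, each node of $Y\setminus\{s\}$ absorbs 1. This is vacuous in the first round. If it holds in some round, then every node of $(Y\cup Y')\setminus\{s\}$ absorbs at least 1 in that round. Lemma 1, applied to $b_Y\ge b_{Y\cup Y'}$, gives the invariant for the next round.

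Since $a(V)=B$, the invariant implies $\|Y\cup Y'\|\le B$. Hence the algorithm makes at most $B$ lookups and executes step 3 at most $B+1$ times. The time bound follows from Lemma 3.

*The final set.* If the algorithm stops because no link leaves $Y$, then $Y=V$ and $\|V\|\le B$. So $Y=\mathrm{Sc}_B$.

Otherwise it stops with $Y\ne V$ and $Y'=\varnothing$. Every node outside $Y$ then has level 0 and absorbs less than 1. So the last flow is balanced for unit capacities, the nodes that absorb 1 are those of $Y\setminus\{s\}$, and $B=a(V)<\|V\|$.

Thus the second case occurs exactly if $\|V\|>B$, which proves existence. Lemma 1, applied in both directions with unit capacities and $B=B'$, proves that the absorption is unique. Hence $Y=\mathrm{Sc}_B$ in this case too.

Finally, $\mathrm{Sc}_B\subseteq\mathrm{Sc}_{B+1}$ is trivial if $\|V\|\le B+1$. Otherwise it follows from Lemma 1 with $B'=B+1$. ∎

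### B.4 Proof of Lemma 2

For $B=0$ take $r=0$, noting that $n\ge1$. Assume $B>0$. Since $\mathrm{Sc}_B\ne V$, there is a balanced flow $(f,h)$ of value $B$. Let:

- $\ell_1>\dots>\ell_r$ be the positive levels that occur in $X$;
- $U_j=\{u\in X:h(u)\ge\ell_j\}$ for $1\le j\le r$;
- $k_j$ and $\lambda_j$ be as in the statement; and
- $R_j=a(X)+\sum_{i>j}k_i\ell_i$ for $0\le j\le r$.

By Fact 1, $s\in U_1$. By (B2), $U_r\subseteq\mathrm{Sc}_B$. Hence $X\setminus U_j$ is nonempty, and $\lambda_j\ge1$ because $X$ is a region. Some node of $X\setminus\{s\}$ absorbs less than 1, so
$$R_r=a(X)<n.$$

By (B1), an exit carries at most the level of the node at which it starts. Applying (1) to $X$ therefore gives
$$B\le R_0.$$

Now apply (1) to $X\setminus U_j$, where $j\ge1$. Each of the $\lambda_j$ links from $U_j$ into this set goes to a strictly lower level, so it carries at least $\ell_j$. Links from this set to $U_j$ go to a strictly higher level and carry nothing. All other links that leave the set are exits of $X$, and together they carry at most $\sum_{i>j}k_i\ell_i$. The set absorbs at most $a(X)$. Hence
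$$\lambda_j\ell_j\le R_j.$$
Flow that enters from outside $X$ only strengthens these inequalities. It follows that
$$R_{j-1}=R_j+k_j\ell_j\le R_j\Bigl(1+\frac{k_j}{\lambda_j}\Bigr).$$
Combining these inequalities for $j=1,\dots,r$ with $B\le R_0$ and $R_r<n$ proves the lemma. ∎

### B.5 Proof of Theorem 2

Suppose that $v\notin\mathrm{Sc}_B$, and take the sets of Lemma 2. For $j\ge 1$, the set $U_j$ contains $s$ but not $v$. Each of the $\lambda$ paths to $v$ therefore has a link from $U_j$ to $X\setminus U_j$, so $\lambda_j\ge\lambda$. Since $1+y+z\le(1+y)(1+z)$ for $y,z\ge0$,
$$B<n\prod_{j}\Bigl(1+\frac{k_j}\lambda\Bigr)\le n\prod_{u\in X}\Bigl(1+\frac{k_u}\lambda\Bigr)\le n\Bigl(1+\frac1\lambda\Bigr)^k\le ne^{k/\lambda}.$$
This contradicts each of the stated assumptions on $B$. ∎

### B.6 Proofs of Corollaries 1 to 3

Corollary 1 follows from $X^\lambda\subseteq\mathrm{Sc}_B\subseteq V$ and the monotonicity of $P$.

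For Corollary 2, suppose that at least $\delta$ nodes of $X$ are out of scope. Take the sets of Lemma 2 and put $K_j=k_1+\dots+k_j$. The hypothesis applies to every $U_j$ with $j\ge1$, so $K_j\le\gamma\lambda_j$. If $k_j\ge1$, then $K_j\ge K_{j-1}+1$, and Bernoulli's inequality gives
$$1+\frac{k_j}{\lambda_j}\le1+\frac{\gamma k_j}{K_{j-1}+1}\le\Bigl(\frac{K_j+1}{K_{j-1}+1}\Bigr)^\gamma.$$
The outer inequality also holds if $k_j=0$. The product telescopes, so $B<n(k+1)^\gamma$, a contradiction.

For Corollary 3, discard the vertices that are not reachable from $s$, and let $n_0$ vertices remain. Give each $t_i$ its own $m$ new successors, each joined to it by $\lambda$ parallel edges. The vertices that are reachable without using $F_i$ form a region of size at most $n_0+m$ whose exits lie in $F_i$. The new successors of $t_i$ are $\lambda$-linked in it. Theorems 1 and 2 give
$$rm\le\bigl\lceil(n_0+m)(1+1/\lambda)^k\bigr\rceil.$$
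Divide by $m$ and let $m$ tend to infinity. ∎

### B.7 Proof of Theorem 3

*The gadget.* Its nodes are $N$ *ports* $o_1,\dots,o_N$ and all sequences of at most $N-1$ distinct elements of $\{1,\dots,N\}$. The empty sequence is the root. For $1\le t\le N-1$, every sequence of length $t-1$ has
$$w_t=\nu\,(N-1-t)!$$
parallel links to each of its extensions by one element. A sequence of length $N-1$ omits exactly one element $i$, and it has $\nu$ parallel links to $o_i$.

Let $T_i$ consist of $o_i$ and the sequences that avoid $i$. We first count links inside $T_i$. The root has $(N-1)w_1=\lambda$ outgoing links. A sequence of length $t$ with $1\le t\le N-2$ has $w_t$ incoming links and $(N-1-t)w_{t+1}=w_t$ outgoing links. A sequence of length $N-1$ has $\nu$ of each. Since the gadget is acyclic, the links inside $T_i$ decompose into $\lambda$ link-disjoint paths from the root to $o_i$.

A link leaves $T_i$ exactly if it appends $i$ to a sequence. There are $(N-1)!/(N-t)!$ sequences of length $t-1$ in $T_i$. Hence the number of links that leave $T_i$ is
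$$\sum_{t=1}^{N-1}\frac{(N-1)!}{(N-t)!}\,\nu\,(N-1-t)!=\sum_{t=1}^{N-1}\frac{\lambda}{N-t}=\lambda H_{N-1}.$$

*The graph.* Start with a gadget rooted at $s$. Make each port the root of a fresh gadget, and continue until there are $r$ layers. For each of the $N^r$ ports in the last layer, add $\lambda$ *gates* and $m$ *terminals*. The port links to its gates, and each gate links to all $m$ terminals. Finally, subdivide every link of every gadget by a new node, so that no parallel links remain.

A port in the last layer determines one set $T_i$ in each layer. Take these $r$ sets, the nodes that subdivide their internal links, and the gates and terminals of the port. This is a region with $r\lambda H_{N-1}=k$ exits, and its terminals are $\lambda$-linked in it. Its size is $g+m$, where $g$ depends only on $N$, $\nu$ and $r$. Choose $m=n-g$.

*The lower bound.* Realize the graph as a Web $W_0$ with seed $u_0$, in which the terminals have empty documents. For a terminal $v$, obtain $W_v$ by adding to the document of $v$ a triple $(u_0,u_0,l)$, where $l$ is a literal. The link graph does not change. The new triple gives a solution in $W_v$ that is not a solution in $W_0$.

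Fix the random choices of $M$. If the run on $W_0$ does not look up $v$, then it coincides with the run on $W_v$, which therefore does not report that solution. So on $W_0$, the machine looks up $v$ with probability at least $p$. Summing over the $N^r(n-g)$ terminals proves the theorem. ∎

### B.8 Proof of Proposition 2

Apply Theorem 1 to the new graph. The only link of $v^-$ is known without a lookup, and the links of $v^+$ require one lookup of $v$.

Given the region, take $s$, both copies of each of its other nodes, and $y^-$ for each of the $q$ URIs $y$ to which its exits point. In the new graph this is a region of size $2n+q$ with $q$ exits. Apply Theorem 2 with $\lambda=1$. ∎

### B.9 Proof of Proposition 3

*Upper bound.* For a set $F'$ of hosts, let $\mathrm{search}(F')$ follow links from $s$, avoiding those hosts, until it has visited $n$ URIs or cannot continue. If $|F'|<q$, it then calls $\mathrm{search}(F'\cup\{\eta\})$ for the host $\eta$ of each visited URI. Starting from $F'=\varnothing$, this takes at most $n+n^2+\dots+n^{q+1}$ lookups.

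Let $|F|\le q$ and $\|X_F\|\le n$, and consider a call with $F'\subseteq F$. If it visits no node outside $X_F$, then it visits all of $X_F$. Otherwise the first such node is hosted in $F\setminus F'$, and a call with a larger subset of $F$ follows. So some call retrieves $X_F$.

*Lower bound.* Let $m\geq 2$ be a power of two. A *selector* is a complete binary tree whose leaves are labeled with $m$ different hosts. The tree nodes themselves are on a neutral host. Replace the link to each child by a path that has one inner node on each host that labels a leaf below the *sibling* of this child.

If exactly one of the $m$ hosts is forbidden, then the only reachable leaf is the one labeled with that host. Moreover, at most $2(m-1)+\log_2m\le3m$ nodes besides the root are reachable.

Stack $q$ layers of selectors, each layer with its own $m$ hosts. Attach $m$ terminals on the neutral host to each leaf of the last layer. Each of the $m^{q+1}$ terminals then lies in some $X_F$ with $|F|=q$ and $\|X_F\|\le(3q+1)m$. Choose the largest $m$ with $(3q+1)m\le n$. ∎

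### B.10 Proof of Theorem 4

The machine $M_\lambda$ runs the balanced traversal. After stage $B$, it tests whether some $U$ with $s\in U\subseteq\mathrm{Sc}_B$ has $|\mathrm{out}(U)|<\lambda$. All links that start in $\mathrm{Sc}_B$ are known, so this is a minimum cut computation.

Suppose that the test finds such a $U$. No node outside $U$ has $\lambda$ link-disjoint paths from $s$, so every $\lambda$-linked region is a subset of $U$. The machine computes $C_\lambda$ from the finite graph on $U$, outputs $[\![P]\!]_{\mathrm{Data}(C_\lambda)}$, and halts. The nodes that are reachable from $s$ inside $U$ form a region with fewer than $\lambda$ exits.

**Case 2.** Suppose that the test fails at a stage $B\ge1$. Then $\mathrm{Sc}_B\ne V$, so there is a balanced flow of value $B$. By Fact 1, its highest level is $\ell=h(s)>0$. The set $U=\{v:h(v)=\ell\}$ lies in $\mathrm{Sc}_B$, so at least $\lambda$ links leave it. Each of them carries $\ell$, and no flow enters $U$. By (1), $B\ge\lambda\ell$. Applying (1) to $X$ gives
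$$B\le n+k\ell\le n+kB/\lambda.$$
Hence $B\le\lambda n/(\lambda-k)$, and the test succeeds by stage $\lfloor\lambda n/(\lambda-k)\rfloor+1$.

**Case 3.** We have $X\subseteq C_\lambda$ by definition, and $C_\lambda\subseteq X$ because $X$ has fewer than $\lambda$ exits. By Theorem 2, $X\subseteq\mathrm{Sc}_B$ for $B=\lceil en\rceil$. So the test succeeds by that stage.

**Case 1.** Only the statement about infinite paths remains. If there are $\lambda$ link-disjoint infinite paths from $s$, then every region has at least $\lambda$ exits.

Conversely, suppose that every region has at least $\lambda$ exits. Then at least $\lambda$ links leave every finite set that contains $s$. For each $j$, apply Menger's theorem to the finite set of nodes at distance at most $j$ from $s$. It gives $\lambda$ link-disjoint paths from $s$ that leave this set, and we truncate them to length $j$. For each $j$ there are only finitely many tuples of $\lambda$ link-disjoint paths of length $j$ from $s$. König's lemma yields $\lambda$ link-disjoint infinite paths. ∎

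### B.11 Proof of Theorem 5

Let:

- $L$ consist of the seeds and the URIs that $M$ looks up on $W$; and
- $Y=\{s\}\cup(L\cap V)$, so that $\|Y\|\le T$.

We show that some $U$ with $s\in U\subseteq Y$ has $|\mathrm{out}(U)|<\lambda$. Then a region of size at most $T$ has fewer than $\lambda$ exits, and Theorem 4(2) gives the bound $\lambda T+1$.

Suppose that there is no such $U$. By Menger's theorem, there are link-disjoint paths $\pi_1,\dots,\pi_\lambda$ from $s$ to nodes $y_1,\dots,y_\lambda\notin Y$, whose other nodes lie in $Y$. The $y_j$ need not be distinct. Choose distinct URIs $z_1,\dots,z_\lambda$ that occur neither in $L$, nor in the documents of $L$, nor in the output of $M$. Let $X$ consist of these URIs and the nodes on the paths.

Define a Web $W'$ as follows. The lookup of any URI in $L$ gives the same result as in $W$. Each $y_j$ has a new document that refers to all of $z_1,\dots,z_\lambda$. Each $z_j$ has a new document that refers to all of $X\setminus\{s\}$. These references are written as in Appendix A. No other URI has a document.

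The run of $M$ on $W'$ is the same as on $W$. In $W'$, every $v\in X\setminus\{s\}$ is reached by $\lambda$ walks inside $X$: follow $\pi_j$, then go to $z_j$, and then go to $v$ unless $v=z_j$. These walks are pairwise link-disjoint, and each contains a path to $v$. So $X$ is a $\lambda$-linked region of $W'$.

The triple $(z_1,z_1,z_1)$ in the document of $y_1$ therefore gives a solution of the $\lambda$-connected query over $W'$. The output of $M$ does not contain $z_1$, so $M$ halts on $W'$ with a wrong result. This is a contradiction. ∎
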